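# Universality of physical neural networks by repeated integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical neural networks compute with the nonlinear response of a device, so it matters which responses can approximate arbitrary continuous functions. For inputs that are rescaled element-wise, Savinson, Norris, Mishra and Lanthaler [1] showed that a smooth response has this property exactly when none of its partial derivatives vanishes identically. Their proof uses the Hahn–Banach and Riesz theorems, and a separate multiscale Taylor argument treats devices whose sections respond differently. Here we obtain both results from one observation: integrating a network gives another network. Every monomial then arises by integrating a constant, and the converse follows from one linear relation between finitely many output values. The proofs use only elementary calculus and the Weierstrass approximation theorem. They cover real, complex and vector-valued outputs, and they remove the analyticity previously assumed for differing responses.

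---

A linear optical system can process data nonlinearly if the data are written into its tunable parameters. In the resulting physical neural networks (PNNs), the device mixes the input components, while the trainable pre-processing acts on each component separately. Ref. [1] gave a sharp criterion for such networks to be universal, that is, dense in the continuous functions. It also extended the sufficiency statement to networks in which every copy of the input meets a different nonlinearity, as its optical design requires.

The case of a single nonlinearity has classical roots. Spans of translates and dilates were studied by Schwartz [2], and with coordinate-wise dilations by Harasymiv [3] and Pinkus [4]. The last of these works concerns continuous functions on $\mathbb R^d$ and is the closest predecessor of the criterion. The proof in ref. [1] uses duality, in the manner of Cybenko [5]. The shortest earlier route we know is that of Leshno, Lin, Pinkus and Schocken [6] (see also refs. [7,8]). It obtains monomials as limits of difference quotients in the scaling parameters, and it adapts directly to PNNs with one nonlinearity.

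However, a difference quotient evaluates the *same* nonlinearity at several parameter values. This is impossible when each nonlinearity is available only once. For that case, the only proof we know is the nested induction of ref. [1], which isolates Taylor coefficients by balancing three small parameters.

Here, we integrate in the input instead of differentiating in the parameters. One exact first-order identity then handles both cases. The ingredients are familiar: shallow networks can be integrated term by term (see, for example, ref. [9]), integrating an approximation of a derivative is a standard device, and the reduction to polynomials follows refs. [1,6]. Our contribution is the induction that turns them into a proof of universality, which we have not seen elsewhere.

## Universality theorem

A PNN with encoding function $\sigma$ and $r$ copies of the input $\mathbf x\in\mathbb R^d$ has the output

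$$
\mathbf f(\mathbf x)=\sum_{j=1}^r \mathbf c_j\,\sigma(\mathbf a_j\circ\mathbf x+\mathbf b_j), \tag{1}
$$

where $\circ$ is the element-wise product. The number $r$, the scalings $\mathbf a_j$, the biases $\mathbf b_j$ and the weights $\mathbf c_j$ may be chosen freely. For smooth $\sigma$, the theorem states that these networks are universal if and only if

$$
\partial_1^{\alpha_1}\cdots\partial_d^{\alpha_d}\sigma\not\equiv0\qquad\text{for all }\alpha\in\mathbb N_0^d. \tag{2}
$$

The idea of the proof is as follows. Condition (2) says that each derivative of $\sigma$, used as an encoding function in its own right, can output the constant $1$. Integrating in $x_k$ removes one derivative from the encoding function and raises the power of $x_k$ in the output by one. When all derivatives have been removed, the encoding function is $\sigma$ and the output is a non-zero multiple of $x_1^{\alpha_1}\cdots x_d^{\alpha_d}$.

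If the copies have different encoding functions, only the constant of integration needs further attention. It depends on one variable fewer, so unused copies can supply it by induction on the number of variables. Complete proofs are given in Supplementary Information Section S1.

## Conclusion

The universality criterion follows from the fundamental theorem of calculus and the density of polynomials, for identical and for differing encoding functions. In the latter case, the argument also shows that no individual section of the device needs to satisfy (2). It is enough that each derivative is non-trivial in infinitely many sections. Like the proofs in ref. [1], ours places no bound on the weights, so it does not address limited dynamic range or noise.

---

# Supplementary information

## S1. Universality of physical neural networks

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Encoding functions belong to $C^\infty(\mathbb R^d;\mathbb K)$, and the parameters are $\mathbf a_j,\mathbf b_j\in\mathbb R^d$ and $\mathbf c_j\in\mathbb K^m$. A *compact domain* is a compact set $\Omega\subset\mathbb R^d$ with non-empty interior. The interior is needed only for necessity. A class of networks is *universal* in $C(\Omega;\mathbb K^m)$ if it is dense there in the uniform norm. We write $\partial_k=\partial/\partial x_k$ and use the usual multi-index notation $\partial^\alpha$, $\mathbf x^\alpha$ and $\alpha!$.

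### S1.1. Distinction from earlier proofs

Table S1 lists what each approach needs in addition to the density of polynomials, which all three use.

**Table S1. Ingredients of the three proofs**

| | Duality [1] | Difference quotients [6–8] | Integration (here) |
|---|---|---|---|
| Functional analysis | Hahn–Banach, Riesz | None | None |
| Source of monomials | Parameter derivatives of every order | Parameter derivatives of every order | Integrals of the constant $1$ |
| Step to justify | Differentiation under an integral against a measure | Uniform convergence of the quotients at each order | Identity (S2) and continuity |
| Different $\sigma_j$ | Separate Taylor argument, stated for analytic $\sigma_j$ | Not covered | Same integration step, for smooth $\sigma_j$ |

For a single $\sigma$, the second and third approaches are related, since the right side of (S2) is itself a first-order difference quotient. The saving is that we evaluate it exactly and need no remainder estimate. The larger saving concerns different $\sigma_j$, where the Taylor expansion, the ordering of monomials and the hierarchy of scales all disappear. For the converse, standard finite differences replace the smooth cutoff and integration by parts of ref. [1].

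### S1.2. The universality theorem

Following ref. [1], we call $\sigma$ *non-degenerate* if it satisfies (2).

**Theorem 1.** *Let $\sigma\in C^\infty(\mathbb R^d;\mathbb K)$ and let $\Omega$ be a compact domain. The networks (1) are universal in $C(\Omega;\mathbb K^m)$ if and only if $\sigma$ is non-degenerate.*

**Remark 1.** For $\mathbb K=\mathbb R$, this is Theorem T1 of ref. [1]. For $\mathbb K=\mathbb C$, it contains the complex extension noted there.

**Remark 2.** Suppose that $\sigma(\cdot,\boldsymbol\Theta)$ depends on further physical parameters $\boldsymbol\Theta$. If it is non-degenerate for some value of $\boldsymbol\Theta$, then fixing that value gives universality.

### S1.3. Proof of the universality theorem

We quote one classical result.

**Proposition 1** (Weierstrass; see Chapter 7 of ref. [10]). *For every compact $K\subset\mathbb R^n$, the polynomials with coefficients in $\mathbb K^m$ are dense in $C(K;\mathbb K^m)$.*

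Fix a cube $Q=[-R,R]^d$ containing $\Omega$, and let $\|\cdot\|$ be the uniform norm on $Q$. For continuous $g$ on $Q$, put

$$
(I_kg)(\mathbf x)=\int_0^{x_k}g(x_1,\dots,x_{k-1},t,x_{k+1},\dots,x_d)\,dt,\qquad\text{so that}\quad\|I_kg\|\le R\|g\|. \tag{S1}
$$

*Proof of Theorem 1.* We may take $m=1$. Indeed, each component of a network is a scalar network, and any $m$ scalar networks combine into one by placing their weights along the $m$ coordinate axes.

**Sufficiency.** For smooth $\tau$, let $V(\tau)$ be the closed linear span in $C(Q;\mathbb K)$ of the functions $\tau(\mathbf a\circ\mathbf x+\mathbf b)$. If $a_k\ne0$, the fundamental theorem of calculus gives

$$
I_k\big[(\partial_k\tau)(\mathbf a\circ\mathbf x+\mathbf b)\big]=\frac{\tau(\mathbf a\circ\mathbf x+\mathbf b)-\tau(\mathbf a'\circ\mathbf x+\mathbf b)}{a_k}\in V(\tau), \tag{S2}
$$

where $\mathbf a'$ is $\mathbf a$ with its $k$th entry set to zero. The terms with $a_k\neq0$ already span a dense subspace of $V(\partial_k\tau)$, because $\partial_k\tau$ is uniformly continuous on bounded sets. Since $I_k$ is linear and bounded,

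$$
I_k\,V(\partial_k\tau)\subset V(\tau). \tag{S3}
$$

Given $\alpha$, choose $\mathbf b$ with $\partial^\alpha\sigma(\mathbf b)\ne0$. Taking $\mathbf a=0$ shows that $1\in V(\partial^\alpha\sigma)$. Applying (S3) $\alpha_k$ times for each $k$ yields

$$
\mathbf x^\alpha/\alpha!=I_1^{\alpha_1}\cdots I_d^{\alpha_d}\,1\in V(\sigma).
$$

Thus $V(\sigma)$ contains every polynomial, and Proposition 1 on $\Omega$ gives universality.

**Necessity.** Suppose that $\partial^\alpha\sigma\equiv0$. By the chain rule, every network $f$ satisfies $\partial^\alpha f\equiv0$ on $\mathbb R^d$. Choose an interior point $\mathbf y$ of $\Omega$, and $h>0$ so small that the grid points $\mathbf y+h\beta$, with integers $0\le\beta_k\le\alpha_k$, all lie in $\Omega$. Put $\Delta_kg(\mathbf x)=g(\mathbf x+h\mathbf e_k)-g(\mathbf x)$, where $\mathbf e_k$ is the $k$th unit vector.

If $\partial_kg\equiv0$, then $\Delta_kg\equiv0$. All the operators $\partial_k$ and $\Delta_l$ commute, so we may replace the derivatives in $\partial^\alpha f\equiv0$ by differences, one at a time. Hence

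$$
(\Delta_1^{\alpha_1}\cdots\Delta_d^{\alpha_d}f)(\mathbf y)=0. \tag{S4}
$$

This is a fixed linear relation between the values of $f$ on the grid, so it passes to uniform limits on $\Omega$. It fails for $u(\mathbf x)=e^{x_1+\dots+x_d}$, because $\Delta_ku=(e^h-1)u$. Therefore $u$ cannot be approximated. $\square$

We next allow a different encoding function for each copy. Given a sequence $\sigma_1,\sigma_2,\dots$ of smooth functions, consider

$$
\mathbf f(\mathbf x)=\sum_{j=1}^r\mathbf c_j\,\sigma_j(\mathbf a_j\circ\mathbf x+\mathbf b_j),\qquad r\in\mathbb N. \tag{S5}
$$

Each index occurs only once, so these networks need not form a linear space. Call the sequence *admissible* if, for every $\alpha$, there are infinitely many $j$ with $\partial^\alpha\sigma_j\not\equiv0$. Every sequence of non-degenerate functions is admissible. The next result therefore contains the corresponding theorem of ref. [1], without its analyticity assumption.

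**Theorem 2.** *Let $\Omega$ be a compact domain. For every admissible sequence, the networks (S5) are universal in $C(\Omega;\mathbb K^m)$.*

*Proof of Theorem 2.* A sequence stays admissible if we delete finitely many terms or apply $\partial_k$ to every term.

Call a function $Q\to\mathbb K^m$ *$k$-reachable* if, for **every** admissible sequence, it is a uniform limit of networks (S5) with $a_{jl}=0$ for all $j$ and all $l>k$. Uniform limits of $k$-reachable functions are $k$-reachable. We show by induction on $k$ that every continuous function of $x_1,\dots,x_k$ is $k$-reachable. The case $k=d$, together with Proposition 1 on $\Omega$, proves the theorem.

**Base case $k=0$.** Choose $j$ and $\mathbf b_j$ with $\sigma_j(\mathbf b_j)\ne0$. Set all scalings and all other weights to zero. Varying $\mathbf c_j$ gives every constant.

**Step from $k-1$ to $k$.** By Proposition 1, it suffices to treat polynomials $\mathbf p(x_1,\dots,x_k)$. Some power of $\partial_k$ sends $\mathbf p$ to zero, which is $k$-reachable. It is therefore enough to show that $\mathbf p$ is $k$-reachable whenever $\partial_k\mathbf p$ is.

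Fix an admissible sequence $(\sigma_j)$ and $\epsilon>0$. Since $(\partial_k\sigma_j)$ is also admissible, there are parameters with $a_{jl}=0$ for $l>k$ such that

$$
\Big\|\partial_k\mathbf p-\sum_{j=1}^r\mathbf c_j\,(\partial_k\sigma_j)(\mathbf a_j\circ\mathbf x+\mathbf b_j)\Big\|<\epsilon.
$$

The inequality is strict, so after a small perturbation we may assume that every $a_{jk}\ne0$. The sum then equals $\partial_k\mathbf f$, where

$$
\mathbf f(\mathbf x)=\sum_{j=1}^r\frac{\mathbf c_j}{a_{jk}}\,\sigma_j(\mathbf a_j\circ\mathbf x+\mathbf b_j).
$$

Let $\mathbf g=(\mathbf p-\mathbf f)|_{x_k=0}$, which is a continuous function of $x_1,\dots,x_{k-1}$. The fundamental theorem of calculus and (S1) give

$$
\|\mathbf p-\mathbf f-\mathbf g\|=\|I_k(\partial_k\mathbf p-\partial_k\mathbf f)\|<R\epsilon.
$$

By the induction hypothesis, $\mathbf g$ is $(k-1)$-reachable. Applying this to the unused sequence $\sigma_{r+1},\sigma_{r+2},\dots$ gives a network $\tilde{\mathbf f}$, with $a_{jl}=0$ for $l\ge k$, such that $\|\mathbf g-\tilde{\mathbf f}\|<\epsilon$. The networks $\mathbf f$ and $\tilde{\mathbf f}$ use disjoint indices. Hence $\mathbf f+\tilde{\mathbf f}$ has the form (S5) with $a_{jl}=0$ for $l>k$, and

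$$
\|\mathbf p-(\mathbf f+\tilde{\mathbf f})\|<(R+1)\epsilon.
$$

Thus $\mathbf p$ is $k$-reachable. $\square$

**Remark 3.** A sequence is admissible if and only if its networks remain universal after any finite set of copies is removed. Theorem 2 gives one direction. For the other, suppose that $\partial^\alpha\sigma_j\equiv0$ for all $j>J$. Every scalar network built from these copies satisfies (S4), so these networks are not universal.
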